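# Graph Recommendation as Single-view Graph Contrastive Learning: Optimal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph recommenders (GRs) are usually trained with the Bayesian personalized ranking (BPR) loss, while single-view graph contrastive learning (GCL) uses Laplacian losses such as COLES. Yang, Zhang, Guo and Huang related the two by placing BPR between two different COLES losses, for normalized embeddings. Their bounds are always at least $\ln 2$ per training triple apart, and the distance grows with the irregularity of the degrees.

We determine how close the two losses are. (1) One degree-weighted COLES loss bounds BPR on both sides, with gap $\ln\cosh 1\approx0.434$ per triple on every graph. This is optimal. (2) Its minimizers have excess BPR loss at most $\frac12\ln\cosh1$ per triple, which is again sharp. (3) With $O(\log\log(1/\varepsilon))$ virtual nodes per triple, the gap drops to any $\varepsilon>0$, and users and items need not be normalized. A lower bound valid on every graph shows that this number of nodes is optimal for sparse graphs in fixed dimension.

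## 1 Introduction

A graph recommender such as LightGCN [2] embeds users and items so that each user scores observed items above sampled ones. A single-view GCL method such as COLES [3] pulls adjacent nodes together and pushes sampled pairs apart. Yang et al. [1] argued that these are the same procedure. Their main theorem bounds the BPR loss [4] above and below by COLES losses.

That theorem leaves three questions. Its two sides use different losses, so *which single contrastive loss is closest to BPR?* It compares loss values, so *how good are the contrastive minimizers?* Its gap is fixed, so *can the equivalence be made arbitrarily accurate?* We answer all three. In short:

***On the original nodes, the optimal gap between BPR and COLES is $\ln\cosh1$ per triple. On a slightly larger graph, it is as small as we like.***

Our contributions are as follows.

- We give an optimal two-sided bound with a single COLES loss (Theorem 4.3). It is narrower than that of [1] by a factor of at least $1.59\,d_{\max}/\bar d$, the ratio being that of the largest to the average user degree. It also repairs the lower bound of [1], which fails on sufficiently irregular graphs.
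- We bound the excess BPR loss by the excess COLES loss, with the best possible additive constant (Theorem 4.4).
- We construct a COLES loss within $\varepsilon$ per triple of BPR for every bounded encoder, and bound from below the number of extra nodes that any such loss needs (Theorem 4.6).

**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, and Appendix A proves them.

## 2 Related Work

**Graph Contrastive Learning.** COLES [3] extends Laplacian eigenmaps with negative samples. Tian [5] showed that the gradients of many contrastive losses agree with those of a weighted squared-distance loss whose weights depend on the current embedding. All our weights are fixed before training.

**Graph Recommender.** The closest result is the main theorem of [1], recalled in (2) below. We know of no later improvement of it. Wang et al. [6] related BPR to alignment and uniformity, assuming that perfectly aligned and uniform encoders exist. Jin and Li [7] gave a lower bound on BPR that is linear in the scores.

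**Tools.** The concavity of $\ln\cosh\sqrt t$ underlies the logistic bound of Jaakkola and Jordan [8]. Encoding constraints by auxiliary vertices is the idea of gadget reductions [9] and of Kempe's linkages [10]. Computing logarithms by the arithmetic-geometric mean (AGM) is classical [11], and its use in conic approximation is due to Glineur, as reported in [12, §1.2]. Lemma A.2 adapts that method, and we do not claim it as new. Our lower bound combines the ideas of Strassen's degree bound [13] and of interpolation determinants [14] with Chardin's estimate [15]. The additional work is to handle nonconvex minimization over spheres of fixed dimension, and an error that grows with the number of users.

## 3 Preliminaries

The interaction graph has node set $V$, with $n$ nodes, $n_u$ users and $m$ edges. User $u$ has a set $\mathcal N_u$ of $d_u\ge1$ positive items and a disjoint set $\mathcal N_u^-$ of $K\ge1$ negative items. We call these data an *instance*. The smallest, largest and average user degrees are $d_{\min}$, $d_{\max}$ and $\bar d=m/n_u$. Let $\mathcal T$ be the set of the $M=mK$ triples $(u,i,j)$ with $i\in\mathcal N_u$ and $j\in\mathcal N_u^-$.

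### 3.1 LightGCN

LightGCN outputs $\mathbf E=\sum_l\alpha_l\tilde{\mathbf A}^l\mathbf E^{(0)}$, where $\tilde{\mathbf A}$ is the symmetrically normalized adjacency matrix, $\alpha_l\geq0$ and $\sum_l\alpha_l\le1$. The rows of $\mathbf E$ are $e_x\in\mathbb R^d$. The *margin* of a triple is $\Delta=e_u^\top(e_i-e_j)$, and
$$\mathcal L_{\rm BPR}=\sum_{\mathcal T}\ell(\Delta),\qquad \ell(t)=\ln(1+e^{-t}).$$
As in the proof in [1], we leave out the regularizer $\lambda\|\mathbf E^{(0)}\|^2$. It returns in Section 4.3. Put
$$\phi(t)=\ln\cosh t,\qquad\gamma=\phi(1)=0.43378\ldots$$
Then
$$\ell(t)=\ln2-t/2+\phi(t/2).\tag{1}$$

### 3.2 (Single-view) GCLs

The COLES loss is $\mathcal L^+-\beta\mathcal L^-$, where
$$\mathcal L^+=\sum_u\sum_{i\in\mathcal N_u}\|e_u-e_i\|^2,\qquad \mathcal L^-=\sum_u\sum_{j\in\mathcal N_u^-}\|e_u-e_j\|^2$$
are the Laplacian forms of the positive and negative graphs. For unit embeddings, the main theorem of [1] states that
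$$\tfrac K2\mathcal L^+-\tfrac{d_{\min}}2\mathcal L^-+d_{\min}Kn_u-M\le\mathcal L_{\rm BPR}\le\tfrac K2\mathcal L^+-\tfrac{(1-\gamma)d_{\max}}4\mathcal L^-+d_{\max}Kn_u\ln(2e)-M.\tag{2}$$

To ask for the best bound of this kind, we allow all weightings. A *contrastive graph* $\mathcal G$ has real edge weights $w_{xy}$ on $V$ together with $N\ge0$ *virtual nodes*. The virtual nodes have free unit embeddings in $\mathbb R^d$, collected in $\mathbf Z$. Its loss is
$$\mathcal L_{\mathcal G}(\mathbf E,\mathbf Z)=\sum_{x<y}w_{xy}\|e_x-e_y\|^2 .$$
This is the weighted COLES loss whose positive and negative pairs are the edges of positive and negative weight. We say that $\mathcal G$ has *gap at most $\Gamma$* on a set of embeddings if there is a constant $C$ such that, throughout that set,
$$\min_{\mathbf Z}\mathcal L_{\mathcal G}(\mathbf E,\mathbf Z)+C\le\mathcal L_{\rm BPR}(\mathbf E)\le\min_{\mathbf Z}\mathcal L_{\mathcal G}(\mathbf E,\mathbf Z)+C+\Gamma.\tag{3}$$

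Two identities let us recognize such losses:
$$e_x^\top e_y=1-\tfrac12\|e_x-e_y\|^2\ \text{ for unit vectors},\qquad \Big\|\sum_x a_xe_x\Big\|^2=-\sum_{x<y}a_xa_y\|e_x-e_y\|^2\ \text{ if }\sum_x a_x=0.\tag{4}$$

All constants in $O(\cdot)$ are absolute unless stated otherwise.

## 4 Theoretical Analysis

We begin with the assumption of [1].

**Assumption 4.1.** Embeddings are normalized: $\|e_x\|=1$ for all $x\in V$.

It is in force everywhere except in Theorem 4.6(a), its proof and its consequences.

### 4.1 The equivalence between loss functions

Give each positive edge the weight $K/4$ and each negative pair $(u,j)$ the weight $-d_u/4$. The resulting COLES loss is
$$\mathcal L_{\deg}=\frac K4\mathcal L^+-\frac14\sum_ud_u\sum_{j\in\mathcal N_u^-}\|e_u-e_j\|^2=-\frac12\sum_{\mathcal T}\Delta.\tag{5}$$
By (1), it differs from BPR only by a constant and the terms $\phi(\Delta/2)$. The following estimates for those terms are used throughout. All proofs are in Appendix A.

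**Lemma 4.2.** For $x,y\in[-1,1]$,
$$\gamma x^2\le\phi(x)\le\gamma x^2+0.015,\qquad \phi\Big(\frac{x-y}2\Big)\le\frac\gamma2(1-xy).$$

**Theorem 4.3.** On every instance,
$$\mathcal L_{\deg}+M\ln2\ \le\ \mathcal L_{\rm BPR}\ \le\ \mathcal L_{\deg}+M\ln2+\gamma M .$$
Conversely, let $d\ge2$ and let $\mathcal G$ be any contrastive graph without virtual nodes.

(a) Its gap is at least $\gamma M/2$. If no item occurs both as a positive and as a negative, its gap is at least $\gamma M$.

(b) If $d\ge n$, its gap is at least that of $\mathcal L_{\deg}$ on the same instance.

We compare this with (2). The distance between the two sides of (2) is affine in $\mathcal L^-\in[0,4Kn_u]$. At the endpoints it equals $Kn_u(d_{\max}\ln(2e)-d_{\min})$ and $Kn_u(d_{\max}(\gamma+\ln2)+d_{\min})$. So at every embedding it is at least
$$Kn_ud_{\max}\ln2>1.59\,(d_{\max}/\bar d)\,\gamma M .$$

The lower bound in (2) also needs correction. Put all users at a unit vector $v$ and all items at $-v$. The bound then reads $M(1-d_{\min}/\bar d)\le M\ln2$, which is false when $d_{\min}<0.3\,\bar d$. Its proof replaces $d_u$ by $d_{\min}$ in front of scores that may be negative.

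### 4.2 The equivalence between minimizers

Let $\mathcal L^*_{\rm BPR}$ and $\mathcal L^*_{\deg}$ be the minima over normalized embeddings of all dimensions. Both are attained in dimension $n$. Theorem 4.3 shows that a minimizer of $\mathcal L_{\deg}$ has excess BPR loss at most $\gamma M$. The true worst case is half of that.

**Theorem 4.4.** On every instance, every normalized embedding satisfies
$$\mathcal L_{\rm BPR}(\mathbf E)-\mathcal L^*_{\rm BPR}\le\frac\gamma2M+8\big(\mathcal L_{\deg}(\mathbf E)-\mathcal L^*_{\deg}\big).$$
The constant $\gamma/2$ is optimal: for each integer $k\ge2$ there is an instance on which every minimizer of $\mathcal L_{\deg}$ has excess BPR loss at least $(\gamma/2-1/k)M$.

In these extremal instances, the contrastive minimizers give all users the same embedding. So the remaining gap can matter for recommendation.

### 4.3 The equivalence with virtual nodes

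By Theorem 4.3, no reweighting closes the gap. One virtual node per triple already closes most of it.

**Proposition 4.5.** For $\eta>0$, give each triple a virtual node $z_{uij}$. The COLES loss
$$\mathcal L_{\deg}+\frac\gamma{4\eta^2}\sum_{\mathcal T}\|e_u+\eta(e_i-e_j)-z_{uij}\|^2$$
has gap at most $(0.015+2\eta)M$.

With more nodes the gap falls doubly exponentially, and Assumption 4.1 can be dropped.

**Theorem 4.6.** The following hold on every instance.

(a) Let $d\ge3$, $R\ge1$ and $0<\varepsilon\le1/10$. There is a contrastive graph with $O(M\log\log(1/\varepsilon))$ virtual nodes and edges whose gap is at most $\varepsilon M$ on all embeddings with $\|e_x\|\le R$ for $x\in V$. It consists of one copy per triple of a gadget that depends only on $R$ and $\varepsilon$. The gadget's weights have magnitude at most $(R/\varepsilon)^{O(1)}$.

(b) Let $d\ge2$ and $0<\delta<1$. Any contrastive graph with gap at most $\delta n_u$ on normalized embeddings has
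$$N\ge\frac{n_u}{20(d+1)}\Big(\log_2\ln\frac1\delta-C_0\Big)$$
virtual nodes, where $C_0$ is an absolute constant.

Part (b) allows arbitrary weights and arbitrary sharing of virtual nodes between users. It implies that no finite graph has gap zero. For fixed $d\ge3$ and bounded $K\bar d$, the two parts match: as $\varepsilon\to0$, gap $\varepsilon M$ takes $\Theta(M\log\log(1/\varepsilon))$ virtual nodes, uniformly in the size of the graph.

Part (a) makes the two training problems interchangeable. Take any encoder $\mathbf E(\theta)$ with rows of norm at most $R$, and any regularizer $\Omega(\theta)$. By (3), a parameter within $\xi$ of optimal for one of
$$\mathcal L_{\rm BPR}+\Omega\qquad\text{and}\qquad\min_{\mathbf Z}\mathcal L_{\mathcal G}+\Omega$$
is within $\xi+\varepsilon M$ of optimal for the other.

This covers unnormalized LightGCN with $\lambda>0$. Comparison with $\mathbf E^{(0)}=0$ shows that its minimizers lie in the ball $\|\mathbf E^{(0)}\|^2\le M\ln2/\lambda$. Since $\|\mathbf E\|\le\|\mathbf E^{(0)}\|$, we may restrict training to this ball and take $R^2=\max(1,M\ln2/\lambda)$. The number of virtual nodes does not depend on $R$.

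## 5 Conclusion

Weighting negative pairs by user degree gives the optimal COLES approximation of BPR on the original nodes. Its sharp errors per triple are $\ln\cosh1$ for values and $\frac12\ln\cosh1$ for minimizers. Virtual nodes reduce the error below any threshold and remove the need to normalize users and items.

These are statements about objectives and their optima, and we report no experiments. The gadgets have large weights, and we make no claim about how fast gradient descent converges on them. The optimal number of virtual nodes for dense graphs or growing dimension remains open.

## A Proofs

### A.1 Proof of Lemma 4.2

The function $g(t)=\phi(\sqrt t)-\gamma t$ is concave, because $\tanh(x)/x$ decreases for $x>0$. It vanishes at $0$ and $1$, so it is nonnegative on $[0,1]$. At $t=0.69^2$ we have $g<0.01474$ and $-0.0005<g'<0$. The tangent there gives $g<0.015$ on $[0,1]$.

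In the last inequality of the lemma, the left side is convex in each variable and the right side is affine in each. The two sides agree at the four corners of the square, so the inequality holds on the square. ∎

### A.2 Proof of Theorem 4.3

By (1) and (5), $\mathcal L_{\rm BPR}=\mathcal L_{\deg}+M\ln2+\Phi$, where $\Phi(\mathbf E)=\sum_{\mathcal T}\phi(\Delta/2)\in[0,\gamma M]$. This proves the two-sided bound, and shows that $\mathcal L_{\deg}$ has gap at most $\max\Phi$.

Suppose an orthogonal map $O$ makes all users of $\mathbf E$ orthogonal to all its items. Keep the items fixed, and consider the four embeddings with users $e_u$, $-e_u$, $Oe_u$ and $-Oe_u$. The average of $\mathcal L_{\mathcal G}$ over the first two equals its average over the last two. Indeed, user-user and item-item distances do not change, and user-item inner products average to zero. The corresponding averages of $\mathcal L_{\rm BPR}$ are $M\ln2+\Phi(\mathbf E)$ and $M\ln2$. So the gap of $\mathcal G$ is at least $\Phi(\mathbf E)$.

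If $d\ge n$, such an $O$ exists for every $\mathbf E$, which gives (b).

For (a), put the users at $v$ and the items at $\pm v$, so that $O$ exists for $d\geq 2$. Then $\Phi$ is $\gamma$ times the number of triples whose two items have different signs. Random signs give $M/2$ such triples on average. If no item is both positive and negative, we can arrange all $M$. ∎

### A.3 Proof of Theorem 4.4

**The inequality.** Let $\mathbb E$ average over users with weights $d_u/m$. Let $a_u$ and $b_u$ be the means of the score $e_u^\top e_x$ over $x\in\mathcal N_u$ and over $x\in\mathcal N_u^-$. Put $s_u=(a_u-b_u)/2\in[-1,1]$, so that $\mathcal L_{\deg}(\mathbf E)=-M\,\mathbb Es_u$. Define $t_u$ in the same way for a BPR minimizer $\mathbf E^*$.

By Lemma 4.2, the mean of $\phi(\Delta/2)$ over the triples of $u$ under $\mathbf E$ is at most $\frac\gamma2(1-a_ub_u)\le\frac\gamma2(1+s_u^2)$. Under $\mathbf E^*$ it is at least $\phi(t_u)\ge\gamma t_u^2$, by Jensen's inequality. Since $s^2/2-t^2\le(s-t)^2$,
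$$\frac{\mathcal L_{\rm BPR}(\mathbf E)-\mathcal L_{\rm BPR}^*}M\le\frac\gamma2+\mathbb E\big[t_u-s_u+\gamma(s_u-t_u)^2\big].\tag{6}$$

We now merge the two embeddings. Let $q_u=\sqrt{(7s_u^2+t_u^2)/8}$, and embed items and users as
$$\Big(\sqrt{7/8}\,e_i,\ \sqrt{1/8}\,e_i^*\Big),\qquad \frac1{q_u}\Big(\sqrt{7/8}\,s_ue_u,\ \sqrt{1/8}\,t_ue_u^*\Big).$$
If $q_u=0$, use $(e_u,0)$ for the user. These are unit vectors, and half the mean margin of $u$ is now $q_u$. Hence
$$M\,\mathbb E(q_u-s_u)\le\mathcal L_{\deg}(\mathbf E)-\mathcal L^*_{\deg}.$$
With $h_u=(7s_u+t_u)/8$ we have $|h_u|\le q_u\le1$, so $\frac7{64}(s_u-t_u)^2=q_u^2-h_u^2\le2(q_u-h_u)$. Therefore
$$8(q_u-s_u)\ge t_u-s_u+\tfrac7{16}(s_u-t_u)^2 .$$
Since $\gamma<7/16$, the inequality follows from (6).

**Sharpness.** Take $K=2k^2$ and $2K$ items, with signs $\sigma_i=+1$ on half of them and $\sigma_i=-1$ on the rest. Create one user for each set consisting of $k^2+k$ plus items and $k^2-k$ minus items. This set is $\mathcal N_u$, and its complement is $\mathcal N_u^-$. Let $r_u\in\{\pm1\}^{2K}$ be $+1$ exactly on $\mathcal N_u$.

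Then $r_u-\sigma/k$ has mean zero over users and sums to zero on each sign class. By symmetry,
$$\Sigma:=\mathbb E\,r_ur_u^\top=\sigma\sigma^\top/k^2+cP,$$
where $P$ projects onto the vectors that sum to zero on each class. Taking traces gives $c\le K/(K-1)<2$. So the top eigenvalue of $\Sigma$ is $2K/k^2=4$, and its eigenspace is spanned by $\sigma$.

Let $\mathbf E_I$ be the matrix of item embeddings. Since $s_u=e_u^\top\mathbf E_I^\top r_u/(2K)$, the Cauchy-Schwarz inequality gives
$$\mathbb Es_u\le\frac{\sqrt{\operatorname{Tr}(\mathbf E_I^\top\Sigma\mathbf E_I)}}{2K}\le\frac{\sqrt{8K}}{2K}=\frac1k .$$
Equality holds exactly when $e_i=\sigma_iv$ and $e_u=v$ for a single unit vector $v$. At these embeddings,
$$\mathcal L_{\rm BPR}/M=\ln2-1/k+\tfrac\gamma2(1+k^{-2}).$$
A constant embedding shows that $\mathcal L_{\rm BPR}^*\le M\ln2$, and the claim follows. ∎

### A.4 Proof of Proposition 4.5

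The expression is a COLES loss by (4). Put $w=e_i-e_j$ and $s=(\|e_u+\eta w\|-1)/\eta$, so that $|s|\le\|w\|\le2$. The added term has minimum $\gamma s^2/4$ over unit $z_{uij}$.

Expanding $(1+\eta s)^2=\|e_u+\eta w\|^2$ gives $s-\Delta=\frac\eta2(\|w\|^2-s^2)\in[0,2\eta]$. Thus $\gamma s^2/4$ is within $2\gamma\eta\le\eta$ of $\gamma\Delta^2/4$. Now apply (1) and Lemma 4.2. ∎

### A.5 Proof of Theorem 4.6(a)

We first show that contrastive graphs can simulate a simple kind of program. We then write a short program for $\ell$.

A *program* has an input $\omega\in[-1,1]$, variables $x_a\in[0,1]$ and an affine objective $f(x)$. Each constraint is either an affine inequality $h(\omega,x)\le0$ or a *mean constraint* $x_c\le\sqrt{x_ax_b}$. The *size* is the number of variables and constraints. The *height* is a number $H\ge4$ that bounds the sum of the absolute coefficients, constant term included, of $f$ and of each $h$. Let $\operatorname{val}_\delta(\omega)$ be the minimum of $f$ over the points of the unit cube that violate each constraint by at most $\delta$.

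**Lemma A.1.** Let $d\ge3$, $R\geq1$ and $0<\delta\le1$. For a program of size $S$ and height $H$, there is a contrastive graph on $u,i,j$ and $O(S)$ virtual nodes whose loss $Q$, after adding a constant, satisfies
$$\operatorname{val}_\delta(\omega)-\delta\le\min_{\mathbf Z}Q\le\operatorname{val}_0(\omega),\qquad\omega=\frac{4\Delta}{9R^2}.$$
This holds whenever $e_u,e_i,e_j$ have norm at most $R$ and the program is feasible at $\omega$. The weights are bounded by a polynomial in $S$, $H$ and $1/\delta$. If the objective and every constraint involve $O(1)$ variables, there are $O(S)$ edges.

*Proof.* We identify virtual nodes with their unit embeddings. Put $\eta=\delta/(4H^2)$ and $\rho=\eta^2$. Let $t_\pm=(e_u\pm(e_i-e_j))/(3R)$, so that $\|t_\pm\|\le1$ and $\omega=\|t_+\|^2-\|t_-\|^2$.

**Construction.** Start with three virtual nodes $o,y_0,y_0'$. A *register* $a$ consists of three further nodes $z_a,z_a',z_a''$. For it we write
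$$v_a=\tfrac12(z_a+z_a'),\qquad p_a=\tfrac12(z_a-z_a'),\qquad x_a=\|v_a\|^2=1-\|p_a\|^2 .$$
Use one register for each variable and two input registers, named $+$ and $-$. For each mean constraint, add a register $g$ and replace the constraint by the affine constraint
$$x_c-2x_g+(x_a+x_b)/2\le0.\tag{7}$$

For an affine function $h$, let $w_h$ be the vector obtained by substituting $o$ for $1$, $o-p_a$ for $x_a$, and $p_--p_+$ for $\omega$. For the objective and all constraints, $\|w_h\|\le2H$. Give each affine constraint $h$ two new nodes $y_h,y_h'$. The *residuals* are the following vectors:

1. $z_a''-2p_a+o$, for each register;
2. $v_g-(v_a+v_b)/2$, for each mean constraint;
3. $y_0+y_0'$ and $v_\pm-t_\pm-\frac12\big(1-\frac1{3R}\big)(y_0+y_0')$;
4. $o+\eta w_h-\frac12(1+2H^2\eta^2)(y_h+y_h')$, for each affine constraint.

Define
$$Q=o^\top w_f+4H\rho^{-2}\sum\|\text{residual}\|^2 .$$
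The nodes $u,i,j$ occur only in the two residuals containing $t_\pm$, and the coefficients of each of these sum to zero. All other terms involve only unit vectors. So by (4), $Q$ is a constant plus the loss of a contrastive graph. The bounds on nodes, edges and weights follow from the definition.

**Upper bound.** Take an optimal point $x$ of the program. As $d\ge3$, we can choose a unit vector $o$ orthogonal to $t_+$ and $t_-$. Choose a unit vector $\nu\perp o$. Set $v_\pm=t_\pm$, set $v_a=\sqrt{x_a}\,\nu$ for each variable, and set $v_g=(v_a+v_b)/2$ for each mean constraint. Then (7) holds, because $2x_g-(x_a+x_b)/2=v_a^\top v_b=\sqrt{x_ax_b}$.

For every register, choose a unit vector $\nu_a$ orthogonal to $o$ and $v_a$, and put
$$p_a=(1-x_a)\,o+\sqrt{x_a(1-x_a)}\,\nu_a .$$
Then $p_a\perp v_a$ and $\|p_a\|^2=o^\top p_a=1-x_a$. So $z_a=v_a+p_a$, $z_a'=v_a-p_a$ and $z_a''=2p_a-o$ are unit vectors. Moreover $o^\top w_h=h(\omega,x)$ for every affine $h$.

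For each constraint, $o^\top w_h\le0$ gives $\|o+\eta w_h\|\le\sqrt{1+4H^2\eta^2}\le1+2H^2\eta^2$. Every point of the unit ball is the midpoint of two unit vectors, so residual 4 can be made zero. With $y_0'=-y_0$, all residuals vanish and $Q=\operatorname{val}_0(\omega)$.

**Lower bound.** At a minimizer, $Q\le\operatorname{val}_0(\omega)\le H$ and $o^\top w_f\ge-2H$. So every residual has norm at most $\rho$.

Residual 1 gives $\big|\|2p_a-o\|^2-1\big|\le3\rho$, and hence $|o^\top(o-p_a)-x_a|\le\rho$. The residuals in 3 give $\|v_\pm-t_\pm\|\le\frac32\rho$, and hence $\big|x_\pm-\|t_\pm\|^2\big|\le3\rho$. Therefore, for the objective and every affine constraint,
$$|o^\top w_h-h(\omega,x)|\le8H\rho .$$

The inner product of residual 4 with $o$ gives $o^\top w_h\le2H^2\eta+\eta$. So $h(\omega,x)\le3H^2\eta\le\delta$. Residual 2 gives $x_g\le\|(v_a+v_b)/2\|^2+2\rho$. Together with the bound just obtained for (7), this yields
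$$x_c\le v_a^\top v_b+4\rho+3H^2\eta\le\sqrt{x_ax_b}+\delta .$$
So $x$ violates each original constraint by at most $\delta$, and $Q\ge f(x)-8H\rho\ge\operatorname{val}_\delta(\omega)-\delta$. ∎

**Lemma A.2.** Let $R\ge1$, and let $\mu>0$ be smaller than a suitable absolute constant. There is a program of size $O(\log\log(1/\mu))$ and height $O(R^2+\log(1/\mu))$ such that, whenever $\Delta=9R^2\omega/4$ lies in $[-2R^2,2R^2]$, it is feasible and
$$\ell(\Delta)-O(\mu)\le\operatorname{val}_{\mu^5}(\omega)\le\operatorname{val}_0(\omega)\le\ell(\Delta)+O(\mu).$$
Its objective and constraints each involve $O(1)$ variables.

*Proof.* Let $T=\ln(4/\mu)$. For $p\in[\mu,2]$, start from $(\alpha_0,\beta_0)=(1,\mu p)$ and iterate
$$\alpha_{k+1}=(\alpha_k+\beta_k)/2,\qquad\beta_{k+1}=\sqrt{\alpha_k\beta_k}.$$
The common limit lies in every interval $[\beta_k,\alpha_k]$. We use the classical estimate [11]
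$$\frac{\pi}{2\operatorname{AGM}(1,b)}=\ln\frac4b+O\Big(b^2\ln\frac1b\Big)\qquad(b\to0).$$
The numbers $\lambda_k=\ln(\alpha_k/\beta_k)$ satisfy $\lambda_0\le2\ln(1/\mu)$ and $\lambda_{k+1}=\phi(\lambda_k/2)\le\min(\lambda_k/2,\lambda_k^2/8)$. So $\lambda_J\le\mu^2$ for some $J=O(\log\log(1/\mu))$ independent of $p$. Writing $A(p)=\alpha_J$, we obtain
$$\frac\pi{2A(p)}=T-\ln p+O(\mu).\tag{8}$$

The variables are $\theta$, $\kappa$, and $r_c,a_{c,k},b_{c,k}$ for $c\in\{1,2\}$ and $0\le k\le J$. The objective is $f=3R^2\theta$. The constraints are
$$\begin{gathered}
b_{c,0}\ge2\mu^2,\qquad b_{1,0}+b_{2,0}\le\mu+4\mu^2,\\
a_{c,k+1}\le(a_{c,k}+b_{c,k})/2,\qquad b_{c,k+1}\le\sqrt{a_{c,k}b_{c,k}}\qquad(k<J),\\
\sqrt{\pi/(4T)}\le\kappa\le\sqrt{a_{c,J}r_c},\qquad 2Tr_1-T\le f,\qquad 2Tr_2-T\le f+\Delta .
\end{gathered}$$

For the upper bound, take $p_1=e^{-\ell(\Delta)}+2\mu$ and $p_2=e^{-\ell(\Delta)-\Delta}+2\mu$. Their sum is $1+4\mu$. Let $(a_{c,k},b_{c,k})$ be the exact iterates for $p_c$, and set $\kappa=\sqrt{\pi/(4T)}$ and $r_c=\pi/(4TA(p_c))$. Since $-\ln p_c\le T-\ln8$, (8) gives $r_c\le1$. By (8) again, the last two constraints hold with $f=\ell(\Delta)+C\mu$ for an absolute constant $C$. This value lies in $[0,3R^2]$, because $\ell(\Delta)\le2R^2+\ln2$.

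For the lower bound, suppose each constraint is violated by at most $\mu^5$, and put $p_c=b_{c,0}/\mu$. Then $p_c\ge\mu$ and $p_1+p_2\le1+5\mu$. The exact iterates for $p_c$ are at least $\mu^2$, so induction gives
$$a_{c,k}\le(1+\mu^3)^k\alpha_k,\qquad b_{c,k}\le(1+\mu^3)^k\beta_k .$$
Thus $a_{c,J}\le(1+O(\mu^2))A(p_c)$. Also $a_{c,J}r_c\ge(1-O(\mu^2))\pi/(4T)$. By (8),
$$2Tr_c-T\ge-\ln p_c-O(\mu).$$
The last two constraints now give $e^{-f}+e^{-f-\Delta}\le e^{O(\mu)}(p_1+p_2)\le e^{O(\mu)}$. That is, $f\ge\ell(\Delta)-O(\mu)$. ∎

To prove Theorem 4.6(a), let $\mu$ be a small constant multiple of $\varepsilon$. Apply Lemma A.1 with $\delta=\mu^5$ to the program of Lemma A.2. The resulting gadget satisfies $|\min_{\mathbf Z}Q-\ell(\Delta)|\le\varepsilon/2$. Give each triple its own copy, and add the weights of parallel edges. The copies share no virtual nodes, so their minima add up, and (3) holds with $\Gamma=\varepsilon M$. ∎

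### A.6 Proof of Theorem 4.6(b)

The critical points of a contrastive loss lie on an algebraic set whose degree is controlled by $N$. If the loss approximates BPR, this set passes close to a product of many copies of the curve $y=\tanh x$. We show that this forces a large degree.

We use the following known bound.

**Fact A.3.** Let $\mathcal V$ be a complex affine algebraic set of dimension at most $k$, defined by $q$ equations of degree at most two. The restrictions to $\mathcal V$ of the polynomials of degree at most $t\geq1$ form a space of dimension at most $2^q\binom{t+k}k$.

Indeed, the degrees of the irreducible components sum to at most $2^q$, by Bézout's inequality [16]. A component of dimension $j$ and degree $g$ contributes at most $g\binom{t+j}j$, by [15].

**Lemma A.4.** Let $r\ge2$ be an integer, $s=r^2$, and $\xi_j=j/s$ for $0\le j<s$. There is a polynomial map $P:\mathbb R^2\to\mathbb R^s$ of degree at most $2r$ such that:

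- $P(\xi_j,\tanh\xi_j)$ is the $j$-th standard basis vector;
- $P(x,y)\ne0$ whenever $y\ne1$;
- $\|\partial_xP\|\le e^{C_1r^5}$ on $[-1,1]^2$, for an absolute constant $C_1$.

*Proof.* For $0\le\alpha,\beta<r$, put $q_\beta=e^{2\beta/s}$ and
$$\psi_{\alpha\beta}(x,y)=\binom{sx}\alpha q_\beta^{-\alpha}(1+y)^\beta(1-y)^{r-1-\beta}.$$
Let $\Psi$ be the $s\times s$ matrix with columns $\psi(\xi_j,\tanh\xi_j)$. Its entries are $(1-\tanh\xi_j)^{r-1}\binom j\alpha q_\beta^{j-\alpha}$. The confluent Vandermonde formula gives
$$|\det\Psi|=\prod_j(1-\tanh\xi_j)^{r-1}\prod_{\beta<\beta'}(q_{\beta'}-q_\beta)^{r^2}\ge5^{-r^3}s^{-r^4/2}.$$
The entries of $\psi$ and $\partial_x\psi$ are at most $e^{O(r^2)}$ in magnitude on $[-1,1]^2$. By Cramer's rule, $\|\Psi^{-1}\|\le e^{O(r^5)}$. Take $P=\Psi^{-1}\psi$. It is nonzero for $y\ne1$ because $\psi_{00}=(1-y)^{r-1}$. ∎

We now prove the bound. By enlarging $C_0$, we may assume that $\delta$ is smaller than any given absolute constant.

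**Step 1: one variable per user.** Fix orthonormal vectors $v,v'$ and put each item at $\pm v$. Let $c_u$ be the number of triples of $u$ whose two items have different signs. Random signs give $c_u\ge1$ with probability at least $1/2$. So we can fix signs for which $k\ge n_u/2$ users have $c_u\ge1$. Write their embeddings as $x_uv+x_u'v'$ with $x_u^2+x_u'^2=1$, and put the other users at $v$.

By (1), the BPR loss is $\sum_uc_u\phi(x_u)$ plus an affine function of the $x_u$. Let $X$ collect the $D=2k+Nd$ coordinates $x_u$, $x_u'$ and $\mathbf Z$. It ranges over a product $\mathcal S$ of $k+N$ unit spheres, with equations $F_b(X)=0$. The gap assumption gives a polynomial $Q(X)$ of degree at most two with
$$\Big|\min_{\mathbf Z}Q-\sum_uc_u\phi(x_u)\Big|\le\delta n_u\le2\delta k.\tag{9}$$

**Step 2: the critical set.** The set $\{(X,\lambda)\in\mathbb C^D\times\mathbb C^{k+N}:F_b(X)=0\text{ for all }b\}$ has dimension $D$. On it, consider
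$$G(X,\lambda)=\nabla Q(X)-\sum_b\lambda_b\nabla F_b(X).$$
Let $G'$ consist of the $D-k$ coordinates of $G$ other than those indexed by the $x_u$. By the fibre dimension theorem, the fibre $\{G'=\theta\}$ has dimension at most $k$ for all $\theta$ outside a proper algebraic subset of $\mathbb C^{D-k}$.

There are arbitrarily small real $\theta$ outside that subset. Choose one, and subtract from $Q$ the linear form with coefficients $\theta$ in the corresponding coordinates. For the new $Q$, the fibre $\{G'=0\}$ has dimension at most $k$, and (9) holds with error $4\delta k$.

Introduce variables $y_u$, and define $\mathcal V$ by
$$F_b(X)=0,\qquad G'(X,\lambda)=0,\qquad G_{x_u}(X,\lambda)=c_uy_u .$$
Then $\dim\mathcal V\le k$, and there are $3k+N(d+1)$ equations, each of degree at most two.

**Step 3: many points on $\mathcal V$.** Let $r=\lfloor c_1(\ln(1/\delta))^{1/5}\rfloor\ge2$, where $c_1>0$ is a small absolute constant, so that $18\sqrt\delta\,e^{C_1r^5}\le1/3$. Take $s$, $\xi_j$ and $P$ from Lemma A.4.

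For $a\in\{0,\dots,s-1\}^k$, put $y_u^a=\tanh\xi_{a_u}=\phi'(\xi_{a_u})$. Let $X^a$ minimize $Q-\sum_uc_uy_u^ax_u$ over $\mathcal S$. Together with its Lagrange multipliers and $y^a$, it is a point of $\mathcal V$.

Compare $X^a$ with a point that has $x_u=\xi_{a_u}$ and the best $\mathbf Z$. This gives
$$\sum_uc_u\big[\phi(x_u^a)-\phi(\xi_{a_u})-\phi'(\xi_{a_u})(x_u^a-\xi_{a_u})\big]\le8\delta k .$$
Since $c_u\ge1$ and $\phi''>2/5$ on $[-1,1]$, we get $\sum_u(x_u^a-\xi_{a_u})^2\le40\delta k$. So all but at most $k/8$ users satisfy $|x_u^a-\xi_{a_u}|\le18\sqrt\delta$. Call these users *good* for $a$.

**Step 4: a rank bound.** Let
$$g^a=\bigotimes_uP(x_u^a,y_u^a)\in\mathbb R^{s^k}.$$
Every factor is nonzero. For a good user, the factor is within $1/3$ of the $a_u$-th basis vector, so coordinate $a_u$ carries at least $1/4$ of its squared norm. For any other user, some coordinate carries at least $1/s$. Hence some index $b(a)$, differing from $a$ in at most $k/8$ places, carries a fraction at least $4^{-k}s^{-k/8}$ of $\|g^a\|^2$.

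Let $\Pi$ be the orthogonal projection onto the span of the $g^a$. Its diagonal entries are nonnegative, and the entry at $b(a)$ is at least $(g^a_{b(a)})^2/\|g^a\|^2$. Each index equals $b(a)$ for at most $2^ks^{k/8}$ choices of $a$. Therefore
$$\dim\operatorname{span}\{g^a\}=\operatorname{Tr}\Pi\ge\frac{s^k}{2^ks^{k/8}}\cdot4^{-k}s^{-k/8}=\Big(\frac{r^{3/2}}8\Big)^k .$$

On the other hand, consider the matrix with rows $g^a$. Each of its columns lists the values of one polynomial of degree at most $2rk$ at our points of $\mathcal V$. By Fact A.3, its rank is at most
$$2^{3k+N(d+1)}\binom{2rk+k}k\le2^{N(d+1)}\big(8e(2r+1)\big)^k\le2^{N(d+1)}(64r)^k .$$

Comparing the two bounds gives $N(d+1)\ge k(\tfrac12\log_2r-9)$. Finally, $k\ge n_u/2$ and $\log_2r\ge\frac15\log_2\ln(1/\delta)-O(1)$, which proves the claim. ∎
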